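# Attaining the Local Rate of the Best Constant Scaling in Sequential Convex Approximation of Bilinear Matrix Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential convex methods for bilinear matrix inequalities (BMIs) replace the bilinear term by a convex upper bound that depends on a free scaling matrix $S$. Lee and Hu re-optimize $S$ in every subproblem, subject to $c_1I\preceq S\preceq c_2I$, in order to speed up the iteration. We ask whether an adaptive scaling can be as fast as the best constant one. We answer the question at minimizers that satisfy nondegeneracy, strict complementarity and the second-order sufficient condition. The Lee–Hu rule can be far slower. For any $c_1\le10^{-3}$ and $c_2\ge2$, there is a $5\times5$ BMI on which its linear rate, from an open set of initial points, is no better than $1-4c_1$, while never updating $S$ gives a rate below $0.51$. We then propose a closed-form update that preserves feasibility and descent. At every such minimizer, it is asymptotically at least as fast as the best constant scaling in a prescribed bounded range.

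*Key words:* bilinear matrix inequality; inner convex approximation; rate of convergence; online learning.

## 1 Introduction

This paper concerns the speed of inner convex approximation methods for minimizing a convex function under a bilinear matrix inequality (BMI). These methods are widely used in controller design because their iterates are feasible and no line search is needed. Each of them rests on a convex upper bound for the bilinear term, and this bound is far from unique.

In [2], the bound was obtained from a difference of convex functions (DC) decomposition. In [3], bounds with free weighting matrices were used, and their choice was noted to affect efficiency. Related overbounding schemes were developed in [4,5]. In [1], Lee and Hu used the inequality $\mathrm{He}\{DE\}\preceq DSD^T+E^TS^{-1}E$ and made the scaling $S$ a variable of every subproblem, with the aim of accelerating convergence. They proved subsequential convergence to a stationary point and supported the acceleration by experiments.

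On the other hand, the exact local rate of sequential convex programming with a fixed convexification was determined in [6] for nonlinear programs. For gradient methods, it was shown in [7] that a preconditioner can be learned online so as to compete with the best fixed one. This was extended to operator splitting in [8]. We know of no corresponding result for an adaptive overbound of a matrix inequality.

Our aim is to decide whether adapting the scaling is as good as knowing the best constant scaling in advance. All rates below are local, at minimizers that are regular in the sense of Definition 2. We prove three results.

1. The rule of [1] can be as slow as the *worst* constant scaling, up to an absolute factor in the iteration count. This occurs with a two-dimensional critical subspace (Proposition 4). With the parameters used in [1], the rule asymptotically needs more than $5\times10^5$ iterations per digit on our example, while keeping $S=I$ needs fewer than four.
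2. If the critical subspace is one-dimensional and the safeguard parameters satisfy $c_3<c_1$, the rule is at least as fast as the best admissible constant scaling (Proposition 3).
3. A closed-form multiplicative update is, in every dimension, at least as fast as the best constant scaling in a prescribed bounded range (Proposition 2). A second version competes with all constant full-block weights in such a range. These include DC weights and those of [5].

The idea of converting a regret bound into a rate comes from [7,8], and our potential function is the S-divergence of [9]. The argument of [7] does not apply directly, since the optimal value of a subproblem is generally not convex in the weight. We instead compare weights only along the steps actually taken. An inequality between consecutive steps then recovers the exact rate.

## 2 Preliminaries

We write $\mathbb S^p$ for the symmetric $p\times p$ matrices, $X\circ Y:=\operatorname{tr}(X^TY)$ and $\mathrm{He}\{X\}:=X+X^T$. For a quadratic form $r(\cdot)$, the associated symmetric bilinear form is $r(\cdot,\cdot)$. The *rate* of a sequence $z_k\to z^*$ is $\limsup\|z_k-z^*\|^{1/k}$.

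Consider the problem

$$\min_{z\in\mathbb R^n} f(z)\quad\text{s.t.}\quad \mathcal F[z]:=C+\mathcal L[z]+\mathrm{He}\{\mathcal A[z]\mathcal B[z]\}\preceq0,\tag{1}$$

where $f$ is convex and differentiable, and $\mathcal L,\mathcal A,\mathcal B$ are linear with values in $\mathbb S^p,\mathbb R^{p\times q},\mathbb R^{q\times p}$. In [1], $\mathcal A$ and $\mathcal B$ act on separate variables $x,y$ lying in a convex set. Problem (1) takes that form on the subspace $x=y=z/\sqrt2$. Additional linear matrix inequalities can be appended to $\mathcal F$ as diagonal blocks, in which case $\mathbb S^p$ and $\mathbb S^m$ below are read blockwise.

Define

$$J:=\begin{bmatrix}0&I_q\\ I_q&0\end{bmatrix},\qquad \mathcal C[d]:=\begin{bmatrix}\mathcal A[d]^T\\ \mathcal B[d]\end{bmatrix},\qquad \mathcal Q_\Pi[d]:=\mathcal C[d]^T\Pi\,\mathcal C[d],$$

so that $\mathrm{He}\{\mathcal A[d]\mathcal B[d]\}=\mathcal Q_J[d]$.

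**Definition 1** *A weight is a matrix $\Pi\in\mathbb S^{2q}$ with $\Pi\succeq0$ and $\Pi\succeq J$.*

For a weight $\Pi$, the mapping

$$\mathcal K[z;\bar z,\Pi]:=\mathcal F[\bar z]+D\mathcal F[\bar z](z-\bar z)+\mathcal Q_\Pi[z-\bar z]=\mathcal F[z]+\mathcal Q_{\Pi-J}[z-\bar z]$$

is convex in $z$ for the semidefinite order and dominates $\mathcal F[z]$. For $\rho\ge0$ it gives the subproblem

$$\mathrm P(\bar z,\Pi,\rho):\qquad\min_z\ f(z)+\tfrac\rho2\|z-\bar z\|^2\quad\text{s.t.}\quad\mathcal K[z;\bar z,\Pi]\preceq0 .$$

A scaling $S\succ0$ corresponds to $\Pi_S:=\operatorname{diag}(S,S^{-1})$. The weight $(I+J)/2$ gives a DC decomposition as in [2]. The weights of [5] have the form $[I\ \,G]^T(G+G^T)^{-1}[I\ \,G]$.

To state the method of [1], let $\rho>0$ and $0<c_3\le c_1\le1\le c_2$, and put

$$\mathcal X(S):=\{X: c_1I\preceq X\preceq c_2I,\ X\preceq2S-c_3I\},\qquad \Pi_{S,X}:=\operatorname{diag}\big(S(2S-X)^{-1}S,\ X^{-1}\big).$$

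The condition $c_3\le c_1$ ensures that keeping the current scaling is always allowed. The identity

$$S(2S-X)^{-1}S=X+(X-S)(2S-X)^{-1}(X-S)\tag{2}$$

shows that $\Pi_{S,X}\succeq\Pi_X$, so $\Pi_{S,X}$ is a weight. After a Schur complement, the method reads as follows.

> **Algorithm 1** (Lee and Hu [1]). Start from a strictly feasible $z_0$ and $S_0=I$. Let $(z_{k+1},S_{k+1})$ minimize $f(z)+\frac\rho2\|z-z_k\|^2$ over all $(z,X)$ with $X\in\mathcal X(S_k)$ and $\mathcal K[z;z_k,\Pi_{S_k,X}]\preceq0$.

We use the standard regularity conditions of [10].

**Definition 2** *Let $(z^*,\Lambda^*)$ be a KKT pair of (1), with $f$ of class $C^3$ near $z^*$. Let the columns of $E\in\mathbb R^{p\times m}$ be an orthonormal basis of $\ker\mathcal F[z^*]$. Put $F_d:=D\mathcal F[z^*]d$ and $\mathcal G[d]:=E^TF_dE$. We call $z^*$ a regular minimizer if $\mathcal G$ maps onto $\mathbb S^m$, $\operatorname{rank}\Lambda^*=m$, and*

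$$r(d):=\tfrac12d^T\nabla^2f(z^*)d-\Lambda^*\circ\big(F_d\,\mathcal F[z^*]^\dagger F_d\big)+\Lambda^*\circ\mathcal Q_J[d]$$

*is positive definite on the critical subspace $T:=\ker\mathcal G$.*

At a regular minimizer, define

$$e_{\Pi,\rho}(d):=\Lambda^*\circ\mathcal Q_{\Pi-J}[d]+\tfrac\rho2\|d\|^2,\qquad \theta(\Pi,\rho):=\max_{0\ne t\in T}\frac{e_{\Pi,\rho}(t)}{r(t)+e_{\Pi,\rho}(t)},$$

with $\theta:=0$ if $T=\{0\}$. The number $\theta$ lies in $[0,1)$ and is nondecreasing in $\Pi$. Write $e=e_{\Pi,\rho}$. The first two terms of $r$ are nonnegative, so

$$r(d)+e(d)\ge\Lambda^*\circ\mathcal Q_\Pi[d]+\tfrac\rho2\|d\|^2,\qquad d\in\mathbb R^n.\tag{3}$$

Let $\Theta h$ minimize $r(t)+e(t-h)$ over $t\in T$. The linear map $\Theta$ is characterized by

$$\Theta h\in T,\qquad r(\Theta h,t)+e(\Theta h-h,t)=0\quad\forall t\in T.\tag{4}$$

The next two lemmas adapt the analysis of [6] to matrix constraints and make it uniform in the weight.

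**Lemma 1** *Let $z^*$ be regular, and let $(\Pi,\rho)$ range over a compact set. For all small $h$, problem $\mathrm P(z^*+h,\Pi,\rho)$ has a unique solution $z^*+h^+$ and a unique multiplier $\Lambda^+$. With $v$ denoting its optimal value, we have, uniformly,*

$$h^+=\Theta h+O(\|h\|^2),\qquad\Lambda^+=\Lambda^*+O(\|h\|),$$
$$v=f(z^*)+r(h^+)+e(h^+-h)+O(\|h\|^3).$$

**PROOF.** Choose an orthonormal basis in which $\mathcal F[z^*]=\operatorname{diag}(0,-D)$ and $\Lambda^*=\operatorname{diag}(Y^*,0)$, with $D,Y^*\succ0$. For $K$ near $\mathcal F[z^*]$, let

$$\Phi(K):=K_{11}-K_{12}K_{22}^{-1}K_{21},\qquad N(K):=\begin{bmatrix}I\\-K_{22}^{-1}K_{21}\end{bmatrix}.$$

Then $D\Phi(K)[\dot K]=N^T\dot KN$. Moreover, $\Phi(K)=0$ implies $K\preceq0$ and $KN=0$.

Consider the subproblem with its constraint replaced by $\Phi(\mathcal K)=0$. For $z=z^*+t$, Taylor expansion gives

$$f(z)+\tfrac\rho2\|t-h\|^2+Y^*\circ\Phi(\mathcal K)=f(z^*)+r(t)+e(t-h)+O(\|(t,h)\|^3),\tag{5}$$

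and $\Phi(\mathcal K)=\mathcal G[t]+O(\|(t,h)\|^2)$. The Lagrange equations are $C^2$ and are solved at $h=0$ by $(t,Y)=(0,Y^*)$. Their linearization is the Lagrange system of the problem defining $\Theta h$. It is nonsingular, because $\mathcal G$ is onto and $r+e$ is positive definite on $T$.

The implicit function theorem and compactness give a locally unique solution with $h^+=\Theta h+O(\|h\|^2)$ and $Y=Y^*+O(\|h\|)\succ0$. Setting $\Lambda^+:=NYN^T$ yields a KKT pair of the convex subproblem, and (5) gives $v$.

Conversely, at any KKT pair near $(z^*,\Lambda^*)$, we have $\mathcal K\Lambda=0$ and $\operatorname{rank}\Lambda\ge m$. This forces $\Phi(\mathcal K)=0$ and $\Lambda=N\Lambda_{11}N^T$, so the pair constructed above is isolated. The KKT pairs of a convex program form the product of its convex primal and dual solution sets. Both sets are therefore singletons. □

**Lemma 2** *In the setting of Lemma 1, $\Theta$ has spectral radius $\theta(\Pi,\rho)$. There are a norm $|\cdot|$ and $\lambda<1$, independent of $(\Pi,\rho)$, such that $|h^+|\le\lambda|h|$ for all small $h$.*

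**PROOF.** The range of $\Theta$ lies in $T$. Diagonalizing $r$ and $e$ simultaneously on $T$ shows that $\Theta|_T$ is self-adjoint for $r$, with nonnegative eigenvalues of which the largest is $\theta(\Pi,\rho)$.

Let $\bar\theta<1$ be the maximum of $\theta$ over the compact set. Put $|h|:=\sqrt{r(h_T)}+L\|h-h_T\|$, where $h_T$ is the orthogonal projection of $h$ on $T$. The maps $\Theta$ are uniformly bounded, so $|\Theta h|\le\max\{\bar\theta,\frac12\}|h|$ for large $L$. Now apply Lemma 1. □

For a differentiable fixed-point iteration whose derivative has spectral radius below one, that radius is the worst rate over nearby initial points [11, 10.1.4]. Thus $\theta(\Pi,\rho)$ is *exactly* the local rate of the constant weight $\Pi$.

## 3 A multiplicative update of the weight

In this section, we propose an update in two versions, each specified by a subspace $\mathcal V\subset\mathbb S^{2q}$ and a number $\tau$:

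- **(S)** scalings: $\mathcal V=\{\operatorname{diag}(X,-X):X\in\mathbb S^q\}$ and $\tau=1$;
- **(F)** full-block weights: $\mathcal V=\{X:JXJ=-X\}$ and $\tau=\frac12$.

Let $\mathcal M:=\exp\mathcal V$. It consists of the matrices $M\succ0$ with $JMJ=M^{-1}$, required in version (S) to be block diagonal. For $c>1$, put

$$\mathcal M_c:=\{M\in\mathcal M:c^{-1}I\preceq M\preceq cI\},\qquad\Pi(M):=\tau M+(1-\tau)J.$$

Let $[M]_c$ be $M$ with its eigenvalues clipped to $[1/c,c]$. The orthogonal projection $\operatorname{proj}W$ on $\mathcal V$ equals $(W-JWJ)/2$ in version (F), and the block diagonal part of this matrix in version (S).

**Lemma 3** *The following statements hold.*

*(1) $\Pi(M)$ is a weight for every $M\in\mathcal M$.*

*(2) If $M,M'\in\mathcal M$, then $M^{1/2}M'M^{1/2}$ and $M^{-1/2}M'M^{-1/2}$ lie in $\mathcal M$. Also $[M]_c\in\mathcal M_c$ and $(I-M)(I+M)^{-1}\in\mathcal V$.*

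*(3) In version (F), every weight with $2\Pi-J\preceq cI$ satisfies $\Pi\succeq\Pi(M)$ for some $M\in\mathcal M_c$.*

**PROOF.** (1) We have $M^{1/2}JM^{1/2}=J$, so $M\pm J=M^{1/2}(I\pm J)M^{1/2}\succeq0$.

(2) The first claim follows from $JM^{1/2}J=M^{-1/2}$. The others hold because $\mathcal V$ is closed under odd functions of a matrix.

(3) Let $N:=2\Pi-J$, so that $N\succeq\pm J$. If $Nu=0$, then $u^T(N\pm J)u=0$ and hence $Ju=0$. Therefore $N\succ0$. Put $Y:=N^{-1/2}JN^{-1/2}$ and $M:=N^{1/2}(Y^2)^{1/2}N^{1/2}$. Since $\|Y\|\le1$, we have $M\preceq N\preceq cI$. Since $N^{1/2}JN^{1/2}=Y^{-1}$, we have $MJM=J$. Thus $M\in\mathcal M_c$ and $\Pi(M)\preceq\Pi$. □

Our benchmark is

$$\theta_c:=\min_{M\in\mathcal M_c}\theta(\Pi(M),\rho).$$

In both versions, $\theta_c\le\theta(\Pi_S,\rho)$ whenever $c^{-1}I\preceq S\preceq cI$, because $\Pi(\Pi_S)\preceq\Pi_S$. In version (F), Lemma 3 shows that $\theta_c\le\theta(\Pi,\rho)$ for every weight with $2\Pi-J\preceq cI$.

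> **Algorithm 2** Choose a feasible $z_0$ and parameters $\rho\ge0$, $\eta>0$, $c>1$. Set $M_0=I$, $v_0=f(z_0)+1$, $\rho_k=\rho+\frac1{k+1}$ and $\eta_k=\eta/\sqrt{k+1}$. For $k=0,1,\dots$:
>
> 1. Solve $\mathrm P(z_k,\Pi(M_k),\rho_k)$. Let $z_{k+1}$ be its solution, $v_{k+1}$ its optimal value and $\Lambda_{k+1}$ a multiplier (zero if none exists).
> 2. Put $d_k=z_{k+1}-z_k$. If $d_k=0$, stop and regard all sequences as constant from then on.
> 3. Set
> $$W_k=\frac{\tau\,M_k^{1/2}\,\mathcal C[d_k]\Lambda_{k+1}\mathcal C[d_k]^TM_k^{1/2}}{v_k-v_{k+1}},\qquad M_{k+1}=\Big[M_k^{1/2}\exp(-\eta_k\operatorname{proj}W_k)M_k^{1/2}\Big]_c .$$

**Remark 1** Step 3 can be read as a gradient ascent step on $\ln(v_k-v_{k+1})$ with respect to $M_k$. It needs no second derivatives and no estimate of $T$ or $m$. Unlike in Algorithm 1, the subproblem has no additional matrix variable.

The usual global properties of inner approximation methods [1–3] are retained.

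**Proposition 1** *The iterates of Algorithm 2 are feasible, and $f(z_k)$ is nonincreasing. Every limit point $\bar z$ that satisfies the Mangasarian–Fromovitz condition, namely $\mathcal F[\bar z]+D\mathcal F[\bar z]d\prec0$ for some $d$, is stationary.*

**PROOF.** A feasible $z_k$ is feasible for the $k$th subproblem, which is strongly convex. Since $\mathcal K\succeq\mathcal F$, the point $z_{k+1}$ is feasible. Until the algorithm stops, $f(z_{k+1})\le v_{k+1}\le f(z_k)<v_k$, so Step 3 is well defined.

Let $(z_k,M_k,\rho_k)\to(\bar z,\bar M,\bar\rho)$ along a subsequence. By the assumption on $\bar z$, problem $\mathrm P(\bar z,\Pi(\bar M),\bar\rho)$ has strictly feasible points. Each such point $\hat z$ is feasible for all late subproblems of the subsequence, so

$$f(\bar z)\le v_{k+1}\le f(\hat z)+\tfrac{\rho_k}2\|\hat z-z_k\|^2 .$$

Strictly feasible points are dense in the feasible set of the limiting subproblem, so $\bar z$ solves it. Its KKT conditions hold by Slater's condition, and at $\bar z$ they coincide with those of (1). □

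## 4 Convergence analysis

We first analyze one update of $M$. For a fixed $M_*\in\mathcal M_c$, the S-divergence [9] is

$$\Delta(M):=\ln\det\frac{M+M_*}2-\frac12\ln\det(MM_*).$$

**Lemma 4** *Let $M\in\mathcal M_c$, $\gamma>0$, and $W\succeq0$ with $\operatorname{tr}W\le1$. Put $M^+:=[M^{1/2}\exp(-\gamma\operatorname{proj}W)M^{1/2}]_c$. Then*

*(1) $0\le\Delta(M)\le2q\ln c$;*

*(2) $M\preceq\exp(\gamma)M^+$;*

*(3) $W\circ(I-M^{-1/2}M_*M^{-1/2})\le\frac4\gamma\big(\Delta(M)-\Delta(M^+)\big)+\gamma$.*

**PROOF.** Let $N:=M^{-1/2}M_*M^{-1/2}\in\mathcal M$, and let $\tilde M$ be the updated matrix before clipping.

(1) The $2q$ eigenvalues $\nu_i$ of $N$ lie in $[c^{-2},c^2]$, and $\Delta(M)=\sum_i\ln\cosh(\frac12\ln\nu_i)$.

(2) Since $\|\operatorname{proj}W\|\le\frac12$, we have $\exp(-\gamma/2)M\preceq\tilde M\preceq\exp(\gamma/2)cI$. The upper bound gives $M^+\succeq\exp(-\gamma/2)\tilde M$, and the claim follows.

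(3) For symmetric $X$, define

$$\varphi(t):=\Delta\big(M^{1/2}\exp(tX)M^{1/2}\big),\qquad Y:=\exp(tX/2)\big(\exp(tX)+N\big)^{-1}\exp(tX/2).$$

The eigenvalues $y_i$ of $Y$ lie in $(0,1)$. Differentiating, and writing $X$ in an eigenbasis of $Y$, we obtain

$$\varphi'(t)=X\circ(Y-\tfrac12I),\qquad\varphi''(t)=\operatorname{tr}(X^2Y-XYXY)=\sum_{i,j}X_{ij}^2\,y_i(1-y_j).\tag{6}$$

Since $y_i(1-y_j)+y_j(1-y_i)\le1$, we have $\varphi''\le\frac12\|X\|_F^2$.

Take $X=-\gamma\operatorname{proj}W$, so that $\|X\|_F\le\gamma$. At $t=0$, the matrix $2Y-I=(I-N)(I+N)^{-1}$ belongs to $\mathcal V$ by Lemma 3. It dominates $(I-N)/2$, because $\frac{1-\nu}{1+\nu}\ge\frac{1-\nu}2$ for $\nu>0$. Hence

$$\Delta(\tilde M)\le\Delta(M)-\tfrac\gamma4\,W\circ(I-N)+\tfrac{\gamma^2}4 .$$

It remains to prove $\Delta(M^+)\le\Delta(\tilde M)$. We show that $\Delta([\tilde M]_b)$ is nondecreasing in $b\ge c$. Except at finitely many $b$, its derivative in $\ln b$ is $\varphi'(0)$ in (6), with $M$ replaced by $[\tilde M]_b$ and $X=P_+-P_-$. Here $P_\pm$ project on the eigenspaces of $[\tilde M]_b$ for $b^{\pm1}$.

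A unit vector $u$ in the range of $P_+$ satisfies $u^TNu\le c/b\le1$. Therefore

$$u^TYu=u^T(I+N)^{-1}u\ge(1+u^TNu)^{-1}\ge\tfrac12 .$$

A unit vector in the range of $P_-$ satisfies $u^TN^{-1}u\le1$, and so $u^T(I-Y)u=u^T(I+N^{-1})^{-1}u\ge\frac12$. The derivative is thus nonnegative. □

We can now state the main convergence result.

**Proposition 2** *Suppose that a regular minimizer $z^*$ is a limit point of Algorithm 2, in either version. Then, for every $\Gamma>16\eta+32q(\ln c)/\eta$ and all sufficiently large $k$,*

$$\|z_k-z^*\|\le\Big(\theta_c^2+\frac{\Gamma}{\sqrt k}\Big)^{k/2}.$$

*In particular, the rate is at most $\theta_c$.*

**PROOF.** We may assume that the algorithm does not stop. Put $h_k:=z_k-z^*$. By Lemma 2, $h_k\to0$ geometrically, $h_{k+1}=O(\|h_k\|)$, and $\|d_k\|$ is comparable to $\|h_k\|$.

Write $\theta:=\theta_c$ and let $M_*$ attain it. Put $e_k:=e_{\Pi(M_k),\rho_k}$ and $a_k:=e_k(d_k)>0$. For $k\ge1$ and $M\in\mathcal M_c$, define

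$$x_k:=\sqrt{\frac{a_k}{a_{k-1}}},\qquad y_k:=\frac{r(d_k)+a_k}{a_{k-1}},\qquad n_k(M):=\frac{\tau\,\Lambda^*\circ\mathcal Q_M[d_k]}{a_{k-1}} .$$

These are nonnegative, $y_k$ by (3). Since $a_{k-1}\ge\|d_{k-1}\|^2/(2k)$, the numbers $x_k^2$, $y_k$ and $n_k(M)$ are $O(k)$.

The symbol $\xi_k$ will denote any sequence, of either sign, that tends to zero geometrically. For instance, $O(\|h_{k-1}\|^3)/a_{k-1}=\xi_k$.

*Step 1: the normalization.* By Lemma 1, $d_k$ is within $O(\|h_{k-1}\|^2)$ of $T$. Applying (4) at steps $k-1$ and $k$ gives

$$r(h_k,d_k)+e_{k-1}(d_{k-1},d_k)=O(\|h_{k-1}\|^3),\qquad r(h_{k+1},d_k)+a_k=O(\|h_{k-1}\|^3).$$

Subtracting these relations, we obtain

$$y_k=e_{k-1}(d_{k-1},d_k)/a_{k-1}+\xi_k .\tag{7}$$

The second relation also gives $r(h_k)-r(h_{k+1})=r(d_k)+2a_k+O(\|h_{k-1}\|^3)$. By the formula for $v$ in Lemma 1, it follows that $v_k-v_{k+1}=a_{k-1}(1+y_k+\xi_k)$. Consequently,

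$$W_k\circ\big(M_k^{-1/2}MM_k^{-1/2}\big)=\frac{n_k(M)}{1+y_k}+\xi_k,\qquad M\in\mathcal M_c.\tag{8}$$

Since $r$ is positive definite on $T$, there is $\kappa>0$ such that

$$y_k-x_k^2\ge\kappa\|d_k\|^2/a_{k-1}+\xi_k .\tag{9}$$

The identity $\tau M=\tau\Pi(M)+(1-\tau)(\Pi(M)-J)$, together with (3) and (9), yields

$$n_k(M_k)\le\tau y_k+(1-\tau)x_k^2\le y_k+\xi_k .\tag{10}$$

By (8), $\operatorname{tr}W_k\le1-(1+y_k)^{-1}+\xi_k$. Since $y_k=O(k)$, this is at most $1$ for large $k$. Thus Lemma 4 applies from some index on.

*Step 2: consecutive steps.* Apply the Cauchy–Schwarz inequality for the semidefinite form $e_{k-1}$ in (7). Then use Lemma 4(2), (10), (3) and $\rho_{k-1}-\rho_k\le\rho_k/k$. This gives

$$y_k^2\le\frac{e_{k-1}(d_k)}{a_{k-1}}+\xi_k\le x_k^2+\Big(\exp(\eta_{k-1})-1+\frac1k\Big)y_k+\xi_k .\tag{11}$$

The coefficient of $y_k$ is $(1+o(1))\eta_k$. Together with (9), inequality (11) shows that

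$$s_k:=\max\{x_k,y_k\}\le1+o(1),\qquad \|d_k\|^2=O(a_{k-1}).$$

Let $g(s):=s(s-\theta)/(1+s)$. We claim that

$$g(s_k)\le\frac{x_k^2-\theta y_k}{1+y_k}+\big(\tfrac12+o(1)\big)\eta_k .\tag{12}$$

If $y_k\le x_k$, this holds because the fraction is nonincreasing in $y_k$. If $y_k>x_k$, it follows from (11) and $y_k/(1+y_k)\le\frac12+o(1)$.

*Step 3: comparison with $M_*$.* On $T$ we have $(1-\theta)e_{\Pi(M_*),\rho}\le\theta r$. Moreover,

$$a_k-e_{\Pi(M_*),\rho}(d_k)=a_{k-1}\big(n_k(M_k)-n_k(M_*)\big)+\frac{\|d_k\|^2}{2(k+1)} .$$

Since $r(d_k)=a_{k-1}(y_k-x_k^2)$, we deduce

$$x_k^2-\theta y_k\le(1-\theta)\big(n_k(M_k)-n_k(M_*)\big)+O(1/k).$$

Combining this with (12), (8) and Lemma 4(3) gives, for large $k$,

$$g(s_k)\le\frac{4(1-\theta)}{\eta_k}\big(\Delta(M_k)-\Delta(M_{k+1})\big)+2\eta_k .$$

As $\eta_k$ is decreasing, summation by parts and Lemma 4(1) yield

$$\frac1k\sum_{j=1}^kg(s_j)\le\frac{8q(\ln c)/\eta+4\eta+o(1)}{\sqrt k}.\tag{13}$$

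*Step 4: the rate.* The function $g(s)=s-(1+\theta)+\frac{1+\theta}{1+s}$ is convex on $[0,\infty)$. Hence the right side of (13) also bounds $g(\bar s)$, where $\bar s\le1+o(1)$ is the mean of $s_1,\dots,s_k$. It follows that

$$\bar s^2-\theta^2\le2\bar s(\bar s-\theta)=2(1+\bar s)g(\bar s)\le\frac{32q(\ln c)/\eta+16\eta+o(1)}{\sqrt k}.$$

By the inequality of arithmetic and geometric means, $a_k=a_0\prod_{j=1}^kx_j^2\le a_0\bar s^{2k}$. Finally, $\|h_k\|^2\le Lka_k$ for a constant $L$, and $(Lka_0)^{1/k}=1+o(k^{-1/2})$. This proves the bound. □

**Remark 2** The lower bound on $\Gamma$ involves the problem only through $q$, and it grows only logarithmically with the range $c$. The index from which the estimate holds does depend on the problem, the parameters and $z_0$. If $\theta_c=0$, the convergence is R-superlinear.

We now turn to Algorithm 1, again writing $h_k=z_k-z^*$ and $d_k=z_{k+1}-z_k$. Its scaling is optimal for the current step alone.

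**Lemma 5** *Let $z_k$ in Algorithm 1 be sufficiently close to a regular minimizer, and let $\Lambda_{k+1}$ be the multiplier of $\mathrm P(z_k,\Pi_{S_k,S_{k+1}},\rho)$. Then $S_{k+1}$ minimizes $\Lambda_{k+1}\circ\mathcal Q_{\Pi_{S_k,X}}[d_k]$ over $X\in\mathcal X(S_k)$.*

**PROOF.** The subproblem is jointly convex in $(z,X)$. Its constraint $\mathcal K\preceq0$ holds strictly at $z^*+td$, where $\mathcal G[d]=-I$ and $t>0$ is small and fixed. Hence there is a multiplier for which $(z_{k+1},S_{k+1})$ minimizes the Lagrangian over $\mathbb R^n\times\mathcal X(S_k)$. It is also a multiplier when $X=S_{k+1}$ is fixed, so it equals $\Lambda_{k+1}$ by Lemma 1. □

This greedy choice suffices when the steps keep their direction.

**Proposition 3** *Let $c_3<c_1$, and suppose that a regular minimizer with $\dim T=1$ is a limit point of Algorithm 1. Then either the convergence is finite or Q-superlinear, or*

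$$\frac{\|h_{k+1}\|}{\|h_k\|}\to\min_{c_1I\preceq S\preceq c_2I}\theta(\Pi_S,\rho).$$

**PROOF.** By Lemma 2, $h_k\to0$. Let the unit vector $t$ span $T$. At step $k$ we have $\Theta t=\theta_kt$, where

$$\theta_k=\frac{\phi_k}{r(t)+\phi_k},\qquad\phi_k:=e_{\Pi_{S_k,S_{k+1}},\rho}(t).$$

Since $\rho>0$, the $\theta_k$ lie in a compact subinterval of $(0,1)$.

Suppose that the convergence is neither finite nor Q-superlinear. By Lemma 1, the angle between $h_k$ and $T$ tends to zero along a subsequence. Once this angle and $\|h_k\|$ are small, $\|h_{k+1}\|\ge\theta_k\|h_k\|/2$, and the next angle is $O(\|h_k\|)$. The angle therefore tends to zero. Thus $\|h_{k+1}\|/\|h_k\|=\theta_k+o(1)$ and $d_k/\|d_k\|=\pm t+o(1)$.

The function $\phi(S):=e_{\Pi_S,\rho}(t)$ is convex. Let $S_*$ minimize it over $c_1I\preceq S\preceq c_2I$. For $0<\alpha\le(c_1-c_3)/c_2$, the matrix $(1-\alpha)S_k+\alpha S_*$ lies in $\mathcal X(S_k)$. By Lemma 5 and (2), there is a constant $L$, independent of $\alpha$, such that

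$$\phi(S_{k+1})\le\phi_k\le(1-\alpha)\phi(S_k)+\alpha\phi(S_*)+L\alpha^2+o(1).$$

Hence $\phi(S_*)\le\liminf\phi_k\le\limsup\phi_k\le\phi(S_*)+L\alpha$. Letting $\alpha\to0$ completes the proof. □

## 5 Example

In this section, we show that Proposition 3 fails in dimension two.

**Proposition 4** *Let $\rho>0$, $0<c_3\le c_1\le10^{-3}$ and $c_2\ge2$. There is a problem (1) with $p=5$ and $q=2$ whose unique global minimizer $z^*$ is regular, with $\dim T=2$, and for which the following hold.*

*(1) $\theta(\Pi_I,\rho)<0.51$ and $\theta(\Pi_{c_2I},\rho)<1/c_2$. Moreover, $\theta(\Pi_S,\rho)<1-c_1/2$ whenever $c_1I\preceq S\preceq c_2I$.*

*(2) There is an open set of strictly feasible initial points, with $z^*$ in its closure, from which every run of Algorithm 1 converges to $z^*$ with*

$$\liminf_{k\to\infty}\frac{\|z_{k+1}-z^*\|}{\|z_k-z^*\|}\ge1-4c_1 .$$

If $c_3=c_1$, the cause is simple: $\mathcal X(c_1I)=\{c_1I\}$, so a scaling that reaches its lower bound stays there. If $c_3<c_1$, the scaling is free to recover. However, it can stay nearly singular and rotate, while the iterates spiral slowly toward $z^*$. We first describe this motion.

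Let $c_3<c_1$. For $S\in\mathbb S^2$, put $U:=2S-c_3I$ and $V:=U-c_1I$. When $V\succ0$ and $g,w\in\mathbb R^2\setminus\{0\}$, define

$$L(S,g):=c_1I+\frac{Vgg^TV}{g^TVg},\qquad w^+:=(I+U)^{-1}w,\qquad\Psi(w,S):=\big(w^+,L(S,w^+)\big).$$

The *shape* of $(w,S)$ is $R^TSR$, where $R$ is the rotation taking $(1,0)^T$ to $w/\|w\|$. The map $\Psi$ commutes with rotations and with rescaling of $w$. It therefore induces a smooth map $\psi$ on shapes, and $\|w^+\|/\|w\|$ is a function $\lambda$ of the shape. Below, $w^\perp$ denotes $w$ rotated by $\pi/2$.

**Lemma 6** *If $0<c_3<c_1\le10^{-3}$, then $\psi$ has a fixed point $\bar S$ with $c_1I\preceq\bar S\preceq0.6I$ and $1-4c_1<\lambda(\bar S)<1$, at which $D\psi$ has spectral radius below one.*

**PROOF.** Put $u:=2c_1-c_3$ and $\beta:=(c_1-c_3)/(1+u)<10^{-3}$. The values of $\psi$ lie on the surface where $S-c_1I$ has rank one. The nonzero eigenvalues of $D\psi$ at a fixed point can thus be computed on this surface. We use the coordinates $s,x>0$ given by

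$$S=c_1I+\tfrac{1+u}2\,s\,bb^T,\qquad w=(1+s)\sqrt{\beta x}\,b+b^\perp,\qquad\|b\|=1 .$$

Then $I+U=(1+u)(I+sbb^T)$ and $V=(1+u)(\beta I+sbb^T)$. Consequently,

$$(1+u)w^+=\sqrt{\beta x}\,b+b^\perp,\qquad Vw^+=(s+\beta)\sqrt{\beta x}\,b+\beta b^\perp .$$

The new vector $b$ is parallel to $Vw^+$. The cotangent of the oriented angle from $Vw^+$ to $w^+$ is $\beta((s+\beta)x+1)/(s\sqrt{\beta x})$. Hence $\psi$ is given by

$$s^+=2\,\frac{(s+\beta)^2x+\beta}{(s+\beta)x+1},\qquad x^+=\frac{((s+\beta)x+1)^2}{s^2x\,(1+s^+)^2}.$$

Let $s$ be the positive root of $s^2=(1+2\beta)s+4\beta$, so that $1<s<1+6\beta$. Let $x=1/(s^2-\beta)$. Then $(s+\beta)x+1=s(1+s)x$, and substitution shows that $(s,x)$ is fixed. The corresponding $\bar S$ satisfies the stated bounds, and

$$1<\frac1{\lambda(\bar S)}=(1+u)\sqrt{1+\beta+2\beta/s}<(1+u)\big(1+\tfrac32\beta\big)<1+\tfrac72c_1 .$$

Put $\alpha=1/(1+s)\in(0.4985,0.5)$ and $\gamma=\beta/s<10^{-3}$. In the coordinates $(\ln s,\ln x)$, the Jacobian $G$ at the fixed point has entries

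$$G_{11}=\alpha(3+4\gamma),\qquad G_{12}=\alpha(1+\gamma)(1+2\gamma),$$
$$G_{21}=-2(1-\alpha)(1+G_{11}),\qquad G_{22}=2\alpha(1+\gamma)-1-2(1-\alpha)G_{12}.$$

These are within $0.02$ of $\frac32,\frac12,-\frac52,-\frac12$, respectively. Therefore $0.96\le\operatorname{tr}G\le1.04$ and $0.39<\det G<0.61$. Since $|\operatorname{tr}G|<1+\det G<2$, both eigenvalues lie in the open unit disk. □

By Lemma 6, in a suitable norm there is a closed ball $\mathcal N$ centered at $\bar S$ that $\psi$ maps into its interior. We take it so small that $V\succ0$, $U\preceq2I$ and $1-4c_1<\lambda<1$ on $\mathcal N$.

We now construct the problem. If $c_3=c_1$, set $\bar S:=0$. In both cases put $H:=2I-\bar S$. The variable is $z=(w,Z)\in\mathbb R^2\times\mathbb S^5$, with the Frobenius norm on $Z$. For a small $\varepsilon>0$, let

$$f(z)=\varepsilon^{-2}\big(\|w\|^2+\operatorname{tr}Z\big),\qquad\mathcal F[z]=\mathrm{He}\{\mathcal A[z]\mathcal B[z]\}-Z,$$
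$$\mathcal A[z]^T=\big[\,0,\ \varepsilon w,\ \varepsilon w^\perp,\ (\operatorname{tr}Z)H\,\big],\qquad\mathcal B[z]=\big[\,w,\ 0,\ 0,\ (\operatorname{tr}Z)\bar S\,\big].$$

Taking the trace of the constraint gives $\operatorname{tr}Z\ge2(\operatorname{tr}Z)^2\operatorname{tr}(H\bar S)\ge0$. Thus $f\ge0$ on the feasible set. Equality forces $w=0$ and $\operatorname{tr}Z=0$, hence $Z\succeq0$ and $Z=0$. So $z^*=0$ is the unique global minimizer. It is regular, with $\Lambda^*=\varepsilon^{-2}I$, $T=\{Z=0\}$, and $r=\varepsilon^{-2}\|w\|^2$ on $T$.

Write $Y_X:=S(2S-X)^{-1}S$. A direct calculation gives

$$\varepsilon^2\Lambda^*\circ\mathcal Q_{\Pi_{S,X}}[z]=w^TX^{-1}w+\varepsilon^2\|w\|^2\operatorname{tr}Y_X+(\operatorname{tr}Z)^2\big(H^2\circ Y_X+\bar S^2\circ X^{-1}\big),\tag{14}$$

while $\Lambda^*\circ\mathcal Q_J[z]$ does not depend on $w$. By Lemma 1, near $z^*$ Algorithm 1 therefore satisfies

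$$w_{k+1}=(I+S_{k+1})^{-1}w_k+O(\varepsilon^2\|w_k\|)+O_\varepsilon(\|z_k\|^2),\qquad Z_{k+1}=O_\varepsilon(\|z_k\|^2).\tag{15}$$

All constants may depend on $\rho,c_1,c_2,c_3$, but only those in $O_\varepsilon$ depend on $\varepsilon$.

**Lemma 7** *Let $c_3<c_1$ and $\omega>0$. For every sufficiently small $\varepsilon$ there is $\nu>0$ with the following property. If $0<\|w_k\|\le\nu$, $\|Z_k\|\le\nu\|w_k\|$ and the shape of $(w_k,S_k)$ lies in $\mathcal N$, then $(w_{k+1}/\|w_k\|,S_{k+1})$ is within $\omega$ of $\Psi(w_k/\|w_k\|,S_k)$.*

**PROOF.** Write $w=w_k/\|w_k\|$, $t=w_{k+1}/\|w_k\|$, $\delta=t-w$, $S=S_k$ and $X=S_{k+1}$. If $\nu$ is small enough in terms of $\varepsilon$, then (15) gives $t=(I+X)^{-1}w+O(\varepsilon^2)$. In particular, $c_1/3\le\|\delta\|\le2$ for small $\varepsilon$.

The matrix $X':=L(S,U^{-1}\delta)$ satisfies $c_1I\preceq X'\preceq U$, so $X'\in\mathcal X(S)$. It also satisfies $X'U^{-1}\delta=\delta$. As $\nu\to0$, we have $\Lambda_{k+1}\to\Lambda^*$ and $(Z_{k+1}-Z_k)/\|w_k\|\to0$. Hence, for small $\nu$, Lemma 5 and (14) give

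$$\delta^T(X^{-1}-U^{-1})\delta+\varepsilon^2\|\delta\|^2\big(\operatorname{tr}Y_X-\operatorname{tr}Y_{X'}\big)\le\varepsilon^3.\tag{16}$$

The first term is nonnegative, because $X\preceq U$.

Suppose the lemma is false. Then there are counterexamples with $\varepsilon\to0$ that satisfy all the relations above. Pass to a limit of $(w,t,S,X)$, keeping the notation. By (16), the limit satisfies

$$X^{-1}\delta=U^{-1}\delta,\qquad\operatorname{tr}Y_X\le\operatorname{tr}Y_{X'}.$$

Also $t=(I+X)^{-1}w$, that is, $\delta=-Xt$. It follows that $Xt=Ut$, $t=(I+U)^{-1}w$ and $X'=L(S,t)$.

The positive semidefinite matrix $X-c_1I$ maps $t$ to $Vt$. By the Cauchy–Schwarz inequality, $X-c_1I\succeq Vtt^TV/(t^TVt)$, so $X\succeq X'$. Since $\operatorname{tr}Y_X$ is strictly increasing in $X$, we conclude that $X=X'$. Thus $(t,X)=\Psi(w,S)$, a contradiction. □

**PROOF of Proposition 4.** By (14) with $X=S$,

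$$\theta(\Pi_S,\rho)=\frac1{1+\lambda_{\min}(S)}+O(\varepsilon^2).$$

This proves (1) for small $\varepsilon$.

For (2), let $\mu>0$ and consider the initial points with

$$Z_0\succ\tfrac1{10}(\operatorname{tr}Z_0)I,\qquad\|z_0\|^2<\mu\|w_0\|,\qquad\|w_0\|<\mu\operatorname{tr}Z_0,$$

for which $w_0$ makes an angle below $\mu$ with $(I+\bar S)(1,0)^T$. This set is open. It contains points with $Z_0=\zeta I$ and $\|w_0\|=\zeta^{3/2}$ for all small $\zeta>0$, so its closure contains $z^*$. Its points satisfy $\|z_0\|<\mu$. They are strictly feasible for small $\mu$, since the bilinear term is $O(\|z_0\|^2)$.

Fix $\varepsilon$ and let $\mu\to0$. By (15), $d_0=(0,-Z_0)+o(\operatorname{tr}Z_0)$. By Lemma 5, $S_1$ minimizes

$$P\circ(2I-X)^{-1}+Q\circ X^{-1}\tag{17}$$

over $\mathcal X(I)$, for matrices $P\to H^2$ and $Q\to\bar S^2$.

*Case $c_3<c_1$.* The limit of (17) is strictly convex, and its gradient vanishes at $\bar S\in\mathcal X(I)$. Hence $S_1\to\bar S$. By (15), the shape of $(w_1,S_1)$ is $\bar S+O(\varepsilon^2)+o(1)$, and $\|Z_1\|=o(\|w_1\|)$.

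By compactness of $\mathcal N$, we can choose $\omega>0$ and $\lambda'<1$ so that the conclusion of Lemma 7 places the next shape in $\mathcal N$ and gives

$$1-4c_1\le\|w_{k+1}\|/\|w_k\|\le\lambda'.\tag{18}$$

Next choose $\varepsilon$, then $\nu$, and finally $\mu$ sufficiently small. The hypotheses of Lemma 7 then hold at $k=1$. If they hold up to index $k$, then (18) holds, and (15) gives

$$\|Z_{k+1}\|=O_\varepsilon(\|w_k\|^2)\le\nu\|w_{k+1}\|,$$

because $\|w_k\|\le\|w_1\|$ is small. By induction, (18) holds for all $k\ge1$.

*Case $c_3=c_1$.* The gradient of (17) converges uniformly on $\mathcal X(I)$ to $4(2I-X)^{-2}\succ0$. Thus $S_1=c_1I$ for small $\mu$, and $S_k=c_1I$ for all $k\ge1$. Again $\|Z_1\|=o(\|w_1\|)$. The same induction applies, with (18) now following directly from (15).

In both cases $w_k\to0$ and $\|Z_k\|=o(\|w_k\|)$, so (18) proves (2). □

The experiments in [1] use $c_1=c_3=10^{-6}$ and $c_2=10^4$. For these values, and for initial points as above with $\mu$ small, the results of this paper give the following asymptotic bounds.

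| Method | Rate | Iterations per digit |
|---|---|---|
| Algorithm 1 | at least $1-4\cdot10^{-6}$ | more than $5\cdot10^5$ |
| Constant scaling $S=I$ | below $0.51$ | fewer than $3.5$ |
| Algorithm 2 with $c=10^4$ and the same $\rho$ | below $10^{-4}$ | fewer than $0.25$ |

## 6 Conclusion

We have compared adaptive and constant scalings for inner convex approximations of BMIs at regular minimizers. Re-optimizing the scaling in each subproblem matches the best constant scaling when the critical subspace is a line and $c_3<c_1$. In dimension two, it can be about as slow as the worst constant scaling. A closed-form multiplicative update is at least as fast as the best constant weight in a prescribed range, in every dimension.

These results are asymptotic, and the example is a worst-case construction. We have not tested Algorithm 2 on control benchmarks. Degenerate and non-isolated minimizers, which do occur in controller design, remain open.

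## References

[1] D. Lee and J. Hu, "A sequential parametric convex approximation method for solving bilinear matrix inequalities," manuscript, Purdue University; conference version in *Proc. IEEE Conference on Decision and Control*, 2016.

[2] Q. Tran Dinh, S. Gumussoy, W. Michiels, and M. Diehl, "Combining convex–concave decompositions and linearization approaches for solving BMIs, with application to static output feedback," *IEEE Transactions on Automatic Control*, vol. 57, no. 6, pp. 1377–1390, 2012.

[3] Q. Tran Dinh, W. Michiels, and M. Diehl, "An inner convex approximation algorithm for BMI optimization and applications in control," arXiv:1202.5488, 2012.

[4] E. C. Warner and J. T. Scruggs, "Iterative convex overbounding algorithms for BMI optimization problems," *IFAC-PapersOnLine*, vol. 50, no. 1, 2017.

[5] N. Sebe, "Sequential convex overbounding approximation method for bilinear matrix inequality problems," *IFAC-PapersOnLine*, vol. 51, no. 25, 2018.

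[6] F. Messerer and M. Diehl, "Determining the exact local convergence rate of sequential convex programming," in *Proc. European Control Conference*, 2020.

[7] W. Gao, Y.-C. Chu, Y. Ye, and M. Udell, "Gradient methods with online scaling," arXiv:2411.01803, 2024.

[8] W. Zhang, W. Gao, and M. Udell, "Operator splitting methods with online scaling," arXiv:2609.10732, 2026.

[9] S. Sra, "Positive definite matrices and the S-divergence," arXiv:1110.1773, 2011.

[10] A. Shapiro, "First and second order analysis of nonlinear semidefinite programs," *Mathematical Programming*, vol. 77, pp. 301–320, 1997.

[11] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.
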